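# Sequentially Normalized Least Squares Attains the Mixture Code Length up to a Convergent Term in Every Gaussian Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rissanen, Roos and Myllymäki showed that in a stationary Gaussian autoregression the sequentially normalized least squares (SNLS) criterion has the form of BIC up to $o(\ln n)$, almost surely. We remove the stationarity assumption and determine the remainder. Consider a Gaussian autoregression with arbitrary roots, fitted at a fixed order no smaller than the true one. We prove that the difference between SNLS and a Bayesian mixture code length converges to a finite random variable at the rate $n^{-1/2+\delta}$, almost surely and in every $L^p$. The resulting penalty is given explicitly in terms of the roots. For Gaussian regression in general we find a necessary and sufficient condition for a bounded difference, valid at every parameter for non-random designs and at almost every parameter for designs with feedback. Without explosive roots, the almost sure convergence extends to martingale difference noise with constant conditional variance and a bounded conditional moment of order above two. An example shows that this extension fails with an explosive root.

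*Key words:* linear regression, time series, stochastic complexity, unit roots, explosive autoregression

## 1 Introduction

We study the code length that sequential prediction assigns to data from the regression model

$$y_t=\beta'\bar x_t+\epsilon_t,\qquad t\ge1, \tag{1}$$

where $\beta\in\mathbb R^k$ and $k$ is fixed. Unless stated otherwise, the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables. The regressor $\bar x_t$ may be any function of the past $y^{t-1}$. This covers non-random designs and, given the initial vector $\bar x_1$, the autoregressive (AR) design $\bar x_t=(y_{t-1},\dots,y_{t-k})'$.

Put $G_t=\sum_{s\le t}\bar x_s\bar x_s'$. Fix $m$ such that $G_m$ is almost surely nonsingular, and write $N=n-m$. Let $b_t$ be the least squares estimate from the first $t$ observations and $t\hat\sigma_t^2$ the minimized sum of squares. For $t>m$ define

$$e_t=y_t-b_{t-1}'\bar x_t,\qquad c_t=\bar x_t'G_{t-1}^{-1}\bar x_t,\qquad a_t=\frac1{1+c_t}=\frac{\det G_{t-1}}{\det G_t}. \tag{2}$$

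Three residuals arise from these quantities, each with its own criterion. The prediction error $e_t$ gives predictive least squares and the plug-in code [17]. The recursive residual $w_t=\sqrt{a_t}\,e_t$, which satisfies $w_t^2=t\hat\sigma_t^2-(t-1)\hat\sigma_{t-1}^2$, gives the Bayesian mixture code. The residual $y_t-b_t'\bar x_t=a_te_t$ gives the SNLS criterion of Rissanen, Roos and Myllymäki [14].

Theorem 4 of [14] states that for a stationary Gaussian AR process

$$\mathrm{SNLS}(n,k)=\frac N2\ln(2\pi e\hat\sigma_n^2)+\frac{k+1}2\ln n+o(\ln n)\quad\text{a.s.} \tag{3}$$

Their Theorem 3 is the counterpart for non-random designs in which $G_n/n$ has a nonsingular limit. Määttä, Schmidt and Roos [11] later derived an asymptotic form without normal errors and proved consistency in subset selection. For the related sequential normalized maximum likelihood code with independent, identically distributed models, Kotłowski and Grünwald [6] obtained regret bounds in exponential families, and Hedayati and Bartlett [4] characterized exact optimality. We know of no earlier expansion of SNLS with a bounded remainder, and of none for nonstationary AR processes.

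More is known about other criteria. Wei [16] found, in probability, the logarithmic term of the accumulated squared prediction errors under unit roots. Lin and Wei [10] obtained it almost surely for real unit roots, by evaluating $\ln\det G_n$, and conjectured the same for complex ones. Ploberger and Phillips [13] showed that $\ln\det G_n$ replaces $k\ln n$ in Rissanen's lower bound for integrated processes. Explosive roots are treated by Lai and Wei [8] for least squares estimates, and by Nielsen and Whitby [12] for recursive residuals.

Our main result, Theorem 3, holds for Gaussian AR processes at every $\beta\in\mathbb R^k$. It gives

$$\mathrm{SNLS}(n,k)=\frac N2\ln(2\pi e\hat\sigma_n^2)+\frac12\ln\det G_n+\frac12\ln n+C_1+O(n^{-1/2+\delta}) \tag{4}$$

for every $\delta>0$, almost surely and in the mean. Here $C_1$ is a random variable that does not depend on $n$. The theorem also evaluates the determinant. Thus (3) is sharpened in the stationary case and extended to unit and explosive roots of any multiplicity. With an explosive root, the plug-in code exceeds (4) by a term linear in $n$; see Section 5.

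## 2 Sequentially normalized least squares

Let

$$S_t=\sum_{s=m+1}^ta_sw_s^2,\qquad U_t=\sum_{s=m+1}^tw_s^2 .$$

For $t\ge m+2$ put $\nu=t-m-1$ and $J_\nu=\Gamma(\frac{\nu+1}2)/(\sqrt\pi\,\Gamma(\frac\nu2))$. As functions of $y_t$,

$$\hat f_t=J_\nu\,a_t\,\frac{S_{t-1}^{\nu/2}}{S_t^{(\nu+1)/2}},\qquad \bar f_t=J_\nu\sqrt{a_t}\,\frac{U_{t-1}^{\nu/2}}{U_t^{(\nu+1)/2}} \tag{5}$$

are Student densities with $\nu$ degrees of freedom and center $b_{t-1}'\bar x_t$. Define

$$\mathrm{SNLS}(n,k)=-\sum_{t=m+2}^n\ln\hat f_t,\qquad \mathrm{MIX}(n,k)=-\sum_{t=m+2}^n\ln\bar f_t .$$

In [14] constants are dropped and $S_t/(t-m)$ is written in place of $S_t$. The form (5) is exactly normalized and yields the final expression in their Eq. (15).

The second code is a mixture. Given $y^{m+1}$, draw $\sigma^2$ as $w_{m+1}^2/\chi_1^2$, draw $\beta$ from $N(b_{m+1},\sigma^2G_{m+1}^{-1})$, and generate the remaining data by (1). Call this law $\bar P$. Given $\sigma$ and $y^{t-1}$, the law of $\beta$ is $N(b_{t-1},\sigma^2G_{t-1}^{-1})$. Hence, given $\sigma$, each $w_t$ with $t\ge m+2$ is $N(0,\sigma^2)$ and independent of $y^{t-1}$. Integrating out $\sigma$ shows that the conditional densities of $\bar P$ are the $\bar f_t$. For a non-random design with $m=k$, this is the exactly minimax code of Liang and Barron [9].

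The products of the densities (5) telescope. Stirling's formula gives

$$\mathrm{MIX}(n,k)=\frac N2\ln\frac{2\pi eU_n}{N}+\frac12\ln\frac{\det G_n}{\det G_{m+1}}+\frac12\ln\frac N{4\pi w_{m+1}^2}+O(1/N), \tag{6}$$

with a non-random remainder. The difference $R_n=\mathrm{SNLS}(n,k)-\mathrm{MIX}(n,k)$ satisfies exactly

$$2R_n=N\ln\frac{S_n}{U_n}-\sum_{t=m+1}^n\ln a_t. \tag{7}$$

The right side is unchanged when all the $a_t$ are multiplied by a constant. So for any $a>0$, with $\xi_t=a_t/a-1$,

$$2R_n=N\ln\Big(1+\frac{T_n}{U_n}\Big)-\sum_{t=m+1}^n\ln(1+\xi_t),\qquad T_n=\sum_{t=m+1}^n\xi_tw_t^2. \tag{8}$$

For this reason the $c_t$ need not tend to zero for SNLS to be optimal.

**Theorem 1** *Let $\bar x_t$ be any function of $y^{t-1}$. Each of the following holds almost surely for Lebesgue-almost all $(\beta,\sigma)$.*

*(a) If $L_n$ is the accumulated logarithmic loss over $m+2\le t\le n$ of a given sequence of conditional densities, then $\inf_n[L_n-\mathrm{MIX}(n,k)]>-\infty$.*

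*(b) $R_n$ has a limit in $(-\infty,\infty]$, and the limit is finite if and only if*

$$\sum_{t>m}(c_t-c)^2<\infty\quad\text{for some, possibly random, }c\ge0. \tag{9}$$

Part (a) is Dawid's argument for the efficiency of mixtures [2], and explains our choice of benchmark. Part (b) says exactly when SNLS shares this property.

*Proof.* The mixing density is positive, so by Fubini's theorem it suffices to prove both claims under $\bar P$. There $\exp(\mathrm{MIX}(n,k)-L_n)$ is a nonnegative martingale and has a finite limit. This proves (a), and also the existence of the limit in (b).

We use the theorem of Kabanov, Liptser and Shiryaev [5]. It states that, $\bar P$-almost surely, $\prod\hat f_t/\bar f_t$ has a positive limit exactly when $\sum h_t^2<\infty$, where $h_t$ is the Hellinger distance between $\hat f_t$ and $\bar f_t$.

Put $\bar a_t=S_t/U_t$ and $\gamma_t=\ln(a_t/\bar a_{t-1})$. The two densities differ only by the scale factor $e^{\gamma_t/2}$. The Fisher information for the logarithm of the scale is $2\nu/(\nu+3)\le2$, so $h_t\le C\min(1,|\gamma_t|)$. Standard Student densities are bounded below on $[1/2,2]$, uniformly in $\nu\ge1$. Comparing the probabilities of $[-1,1]$ therefore bounds the total variation distance, and hence $h_t$, below by $C^{-1}\min(1,|\gamma_t|)$. It remains to show that $\sum\gamma_t^2<\infty$ is equivalent to (9).

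Suppose $\sum\gamma_t^2<\infty$, and put $z_t=|\gamma_t|w_t^2$. Since $\mathbb E(z_t^2\mid\sigma,y^{t-1})=3\sigma^4\gamma_t^2$, we have $\sum z_t^2<\infty$ almost surely on this event. From

$$\bar a_t/\bar a_{t-1}=1+(e^{\gamma_t}-1)w_t^2/U_t$$

and $U_t/t\to\sigma^2$ we get $\ln\bar a_t-\ln\bar a_{t-1}=O(z_t/t)$. The dual Hardy inequality, $\sum_n(\sum_{t\ge n}z_t/t)^2\le4\sum z_t^2$, shows that $\ln\bar a_t$ tends to a finite limit with square summable error. The same then holds for $\ln a_t=\ln\bar a_{t-1}+\gamma_t$, which gives (9).

Conversely, suppose (9) and put $a=1/(1+c)$. Hölder's inequality and the law of large numbers for $w_t^8$ give

$$|\bar a_t-a|\le\frac1{U_t}\sum_{s=m+1}^t|a_s-a|w_s^2=O\bigg(\Big[\frac1t\sum_{s=m+1}^t|a_s-a|^{4/3}\Big]^{3/4}\bigg).$$

The right side is square summable by Hardy's inequality with exponent $3/2$. Since $a>0$, it follows that $\sum\gamma_t^2<\infty$. □

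## 3 Fixed regression matrix

For non-random regressors there are no exceptional parameters, and the same condition governs the mean.

**Theorem 2** *Let the regressors be non-random, and let $\beta$ and $\sigma>0$ be arbitrary. If (9) holds, then $R_n$ has a finite limit almost surely and $\mathbb ER_n$ has a finite limit. Otherwise $R_n\to\infty$ almost surely and $\mathbb ER_n\to\infty$. For every $a>0$ and $n\ge m+2$,*

$$0\le\mathbb ER_n\le\frac12\sum_{t=m+1}^n\Big(\frac{a_t}a-1-\ln\frac{a_t}a\Big). \tag{10}$$

*In particular, $\mathbb ER_n\le\frac14\sum_{t=m+1}^nc_t^2$.*

*Proof.* The $w_t/\sigma$, $t>m$, are independent standard normal variables, both under each $(\beta,\sigma)$ and under $\bar P$. By (7), the sequence $(R_n)$ has the same law in all these cases. The almost sure claims therefore follow from Theorem 1.

It also follows that $\mathbb ER_n$ is a Kullback–Leibler divergence, so it is nonnegative and nondecreasing. Moreover $\mathbb ER_n^-\le\mathbb Ee^{-R_n}=1$. If (9) fails, Fatou's lemma gives $\mathbb ER_n\to\infty$.

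By symmetry $\mathbb E(w_t^2/U_n)=1/N$. Applying $\ln(1+x)\le x$ to the first term of (8) gives (10), whose right side is bounded under (9) when $a=1/(1+c)$. For the last claim take $a=1$ and use $\ln(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$. □

Convergence of $G_n/n$ alone does not keep $R_n$ bounded. Take $k=1$ and $\bar x_t^2=1$, except that $\bar x_t^2=t/\sqrt j$ at $t=2^j$, $j\ge1$. Then $G_n/n\to1$ and $c_t\to0$, but $c_{2^j}\sim j^{-1/2}$, so (9) fails.

## 4 AR models

Now let

$$y_t=\sum_{i=1}^k\beta(i)y_{t-i}+\epsilon_t,\qquad t\ge1. \tag{11}$$

By the *roots* we mean those of $z^k-\sum_i\beta(i)z^{k-i}$. Zero roots are allowed, so $k$ may exceed the true order.

Let $\ell$ be the number of explosive roots, those of modulus greater than one, counted with multiplicity. Let $M$ be the product of their moduli, with $M=1$ if $\ell=0$. Let $r_1,r_2,\dots$ be the multiplicities of the distinct roots on the unit circle, with conjugate roots listed separately. Put

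$$\kappa=k-\ell+\sum_jr_j^2 .$$

**Theorem 3** *Let the data follow (11) with arbitrary $\beta\in\mathbb R^k$ and independent $N(0,\sigma^2)$ noise. Let $\bar x_1$ be non-random, or Gaussian and independent of the noise. There are random variables $R$ and $C_1$, with finite moments of all orders, such that for every $\delta>0$ the following hold almost surely and in $L^p$ for every $p<\infty$. First,*

$$\mathrm{SNLS}(n,k)=\mathrm{MIX}(n,k)+R+O(n^{-1/2+\delta}). \tag{12}$$

*Second, the expansion (4) holds. Third,*

$$\mathrm{SNLS}(n,k)=\frac N2\ln(2\pi e\hat\sigma_n^2)+n\ln M+\frac{\kappa+1}2\ln n+O(\ln\ln n). \tag{13}$$

*If no root lies on the unit circle, the remainder in (13) is $C_2+O(n^{-1/2+\delta})$, where $C_2$ is a random variable with finite moments of all orders.*

We comment on the statement before proving it. In the stationary case $M=1$ and $\kappa=k$, so the $o(\ln n)$ term in (3) in fact converges. By (12) and Theorem 1(a), no sequential code gains an unbounded amount over SNLS, except on a null set of parameters. The parameters with unit roots form a null set, so Theorem 1 says nothing about them, whereas (12) covers each of them.

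Since $\mathbb E\hat\sigma_n^2\le\sigma^2$, Jensen's inequality and (13) also give

$$\mathbb E\,\mathrm{SNLS}(n,k)\le\frac N2\ln(2\pi e\sigma^2)+n\ln M+\frac{\kappa+1}2\ln n+O(\ln\ln n).$$

The remainder here is $O(1)$ when there are no unit roots.

The proof shows that projecting out the explosive regressors leaves a non-explosive autoregression driven by new Gaussian innovations. We then apply (8) with $a=M^{-2}$.

We use the notation of stochastic domination from [3]. Events hold *with overwhelming probability* (w.o.p.) if their probabilities are $1-O(n^{-D})$ for every $D$. We write $X_n\prec\omega_n$, or $X_n=O_\prec(\omega_n)$, if for every $\delta>0$ we have $|X_n|\le n^\delta\omega_n$ w.o.p. By the Borel–Cantelli lemma this implies $X_n=O(n^\delta\omega_n)$ almost surely.

If $\|X_n\|_p=O(n^\delta\omega_n)$ for all $p$ and $\delta$, then $X_n\prec\omega_n$ by Markov's inequality. The converse follows from the Cauchy–Schwarz inequality when $\omega_n$ is a power of $n$ and $X_n$ has *polynomial moments*. By this we mean that each $\|X_n\|_p$ is finite and grows at most polynomially.

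We also use the Carbery–Wright inequality [1]. If a polynomial $P$ of degree at most $j$ in a Gaussian vector is not almost surely zero, then $\Pr(|P|\le x)\le Cx^{1/j}$, where $C$ depends on $P$ and the Gaussian law. In particular $\ln|P|$ has moments of all orders.

A pair $(A,g)$, with $A$ a $q\times q$ matrix, is *controllable* if $g,Ag,\dots,A^{q-1}g$ span $\mathbb R^q$. Put $\Omega_n=\sum_{j=0}^{n-1}A^jgg'(A^j)'$.

**Lemma 1** *Let $(A,g)$ be controllable, with all eigenvalues of $A$ in the closed unit disc. Let $r_j$ be the multiplicities of those on the unit circle. For $q\le h\le n$ and $0\le i\le n$,*

$$\ln\det\Omega_n=\sum_jr_j^2\,\ln n+O(1),\qquad \Omega_n\preceq C(n/h)^{2q}\Omega_h,\qquad \|\Omega_n^{-1/2}A^i\|\le\frac C{\sqrt{i+1}}.$$

*Proof.* Let $\psi(j)\in\mathbb C^q$ have entries $j^s\lambda^j$, where $\lambda$ runs over the eigenvalues and $s\ge0$ is less than the multiplicity of $\lambda$. For $\lambda=0$ use the indicator of $j=s$. Then $A^jg=P\psi(j)$ for a fixed matrix $P$, which is invertible by controllability. Let $D_n$ be diagonal, with entry $n^{s+1/2}$ if $|\lambda|=1$ and entry $1$ otherwise.

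The matrix $D_n^{-1}\sum_{j<n}\psi(j)\psi(j)^*D_n^{-1}$ converges to a block diagonal limit. Each unit eigenvalue contributes the Hilbert matrix $(1/(s+s'+1))$. The remaining eigenvalues together contribute the Gram matrix of linearly independent square summable sequences. Entries joining distinct unit eigenvalues vanish in the limit by summation by parts, and those joining a unit eigenvalue to a smaller one are $O(n^{-1/2})$.

The limit is positive definite. Hence $\Omega_n$ lies between two positive multiples of $PD_n^2P^*$ for all $n\ge q$. The first two claims follow, using $\sum_{s<r}(2s+1)=r^2$. For the third, apply the matrix to the basis $A^jg$, $j<q$, and note that $|D_n^{-1}\psi(i+j)|\le C(i+1)^{-1/2}$. □

The next lemma uses the block small-ball method of Simchowitz et al. [15]. We state it for noise adapted to a filtration $(\mathcal F_t)$ and satisfying, for some constants $\alpha>2$ and $C$,

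$$\mathbb E(\epsilon_t\mid\mathcal F_{t-1})=0,\qquad\mathbb E(\epsilon_t^2\mid\mathcal F_{t-1})=\sigma^2>0,\qquad\mathbb E(|\epsilon_t|^\alpha\mid\mathcal F_{t-1})\le C. \tag{14}$$

**Lemma 2** *Let $(A,g)$ be as in Lemma 1 and assume (14). Let $v_{t+1}=Av_t+g\epsilon_t$, with $v_1$ measurable for $\mathcal F_0$, and put $V_n=\sum_{t\le n}v_tv_t'$. There is $c>0$ such that for every fixed $L\ge1$, w.o.p., either $\operatorname{tr}V_n>n^L$ or $V_n\succeq cn(\ln n)^{-4q}\Omega_n$.*

*Proof.* Let $h=\lfloor n/(\ln n)^2\rfloor$ and fix $z$ with $z'\Omega_hz=1$. For $t>h$,

$$z'v_t=z'A^hv_{t-h}+\sum_{j<h}z'A^jg\,\epsilon_{t-1-j}.$$

Given $\mathcal F_{t-h-1}$, the first term is constant. The second has mean zero, variance $\sigma^2$ and, by Burkholder's inequality, a uniformly bounded moment of order $\alpha$. By the Paley–Zygmund inequality, the event $(z'v_t)^2\ge\sigma^2/2$ has conditional probability at least a constant $p_0>0$.

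Split $h<t\le n$ into residue classes modulo $h$. Each has at least $(\ln n)^2-2$ members. By Azuma's inequality, the event occurs for at least a fraction $p_0/2$ of a given class, except with probability $\exp(-c'(\ln n)^2)$. Thus $z'V_nz\ge c''n$, except with probability $n\exp(-c'(\ln n)^2)$.

Apply this to an $n^{-L}$-net of the sphere $z'\Omega_hz=1$, in the norm defined by $\Omega_h$. The net has $O(n^{Lq})$ points. When $\operatorname{tr}V_n\le n^L$, the function $(z'V_nz)^{1/2}$ has Lipschitz constant $O(n^{L/2})$ in this norm, because $\Omega_h\succeq\Omega_q\succ0$. Hence $V_n\succeq\frac12c''n\Omega_h$, and Lemma 1 completes the proof. □

The third lemma is the main step. Its splitting and normalization of the regressors follow Lai and Wei [8]. The moving average $\eta_t$ appears as a limiting recursive residual in Nielsen and Whitby [12]. What we need in addition is to approximate $M^2a_n-1$, with a summable error, by a function of the past of $\eta$.

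**Lemma 3** *Under the assumptions of Theorem 3 there are, on an enlarged probability space, independent $N(0,\sigma^2)$ variables $\eta_t$ and functions $\theta_n\in[0,1]$ of $\eta_1,\dots,\eta_{n-1}$ such that*

$$\theta_n\prec n^{-1},\qquad M^2a_n=1-\theta_n+O_\prec(n^{-3/2}),\qquad w_n^2=\eta_n^2+O_\prec(n^{-1/2}). \tag{15}$$

*Moreover, for a random variable $C_0$ with moments of all orders,*

$$\ln\det G_n-2n\ln M-\kappa\ln n-C_0$$

*is $O(\ln\ln n)$ w.o.p. If there are no unit roots, it is $O_\prec(n^{-1/2})$.*

*Proof. Step 1: splitting the regression.* We have $\bar x_{t+1}=A\bar x_t+g\epsilon_t$, where $A$ is the companion matrix and $g$ the first unit vector. This pair is controllable. An invertible linear change of the regressors preserves $a_t$ and $w_t$, and shifts $\ln\det G_n$ by a constant. We may therefore assume that $\bar x_t$ consists of two blocks with

$$u_{t+1}=A_1u_t+g_1\epsilon_t,\qquad v_{t+1}=A_2v_t+g_2\epsilon_t .$$

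Here $A_1$ carries the $\ell$ explosive roots, $A_2$ carries the other $q=k-\ell$ roots, and both pairs are controllable.

Let $H_t=\sum_{s\le t}u_su_s'$. For a sequence $z$, its recursive residual on $u$ is

$$\tilde z_t=\frac{z_t-\sum_{s<t}(u_t'H_{t-1}^{-1}u_s)z_s}{(1+u_t'H_{t-1}^{-1}u_t)^{1/2}},\qquad t>m .$$

Let $\langle z,z^*\rangle_t$ be the inner product of the residuals of two sequences after regression on $u$ over $1,\dots,t$. Polarizing the usual recursion for the residual sum of squares gives $\langle z,z^*\rangle_t-\langle z,z^*\rangle_{t-1}=\tilde z_t\tilde z_t^*$.

Put $\tilde G_t=\langle v,v'\rangle_t$ and $\tilde s_t=\langle v,\epsilon\rangle_t$, entrywise. Then

$$\det G_t=\det H_t\det\tilde G_t,\qquad t\hat\sigma_t^2=\langle\epsilon,\epsilon\rangle_t-\tilde s_t'\tilde G_t^{-1}\tilde s_t.$$

With $\tilde c_n=\tilde v_n'\tilde G_{n-1}^{-1}\tilde v_n$, the rank one update formulas give

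$$\frac1{a_n}=(1+u_n'H_{n-1}^{-1}u_n)(1+\tilde c_n),\qquad w_n^2=\frac{(\tilde\epsilon_n-\tilde v_n'\tilde G_{n-1}^{-1}\tilde s_{n-1})^2}{1+\tilde c_n}. \tag{16}$$

*Step 2: the explosive block.* Choose $\rho<1$ with $\|A_1^{-j}\|\le C\rho^j$, and put $Z=A_1^{-1}u_1+\sum_{j\ge1}A_1^{-j-1}g_1\epsilon_j$. Then

$$u_s=A_1^sZ-\sum_{j\ge0}A_1^{-j-1}g_1\epsilon_{s+j},$$

and the last sum is $O_\prec(1)$ uniformly in $s\le n$.

Let $\mathcal K(z)$ be the matrix with columns $z,A_1z,\dots,A_1^{\ell-1}z$. By controllability, $Z$ is a nondegenerate Gaussian vector and $\det\mathcal K(g_1)\ne0$. So $K=\mathcal K(g_1)\mathcal K(Z)^{-1}$ exists almost surely. By the Carbery–Wright inequality, $\ln|\det K|$ has moments of all orders and $\|K\|\prec\exp((\ln n)^2)$. We have $KA_1^sZ=A_1^sg_1$ for $s<\ell$, and hence for all $s\ge0$ by the Cayley–Hamilton theorem.

Put $t_0=\lceil(\ln n)^3\rceil$. Write $\simeq$ for equality up to an error that is $O_\prec(n^{-D})$ for every $D$, uniformly in $t_0\le t\le n$ and $s\le t$. Since $\rho^{t_0}\exp((\ln n)^2)$ decays faster than any power of $n$,

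$$A_1^{-t}Ku_s\simeq A_1^{s-t}g_1 .$$

Consequently

$$(A_1^{-t}K)H_{t-1}(A_1^{-t}K)'\simeq F,\qquad F=\sum_{j\ge1}A_1^{-j}g_1g_1'(A_1^{-j})'\succ0 .$$

The identity $F+g_1g_1'=A_1FA_1'$ gives $1+g_1'F^{-1}g_1=M^2$. Therefore

$$1+u_t'H_{t-1}^{-1}u_t\simeq M^2,\qquad \ln\det H_n\simeq2(n+1)\ln M+\ln\det F-2\ln|\det K|. \tag{17}$$

The sequences $z=\epsilon$ and $z=v$ are w.o.p. bounded by a power of $n$ up to time $n$. For both of them we obtain

$$\tilde z_t\simeq\sum_{j=0}^{t-1}B_jz_{t-j},\qquad B_0=\frac1M,\qquad B_j=-\frac{g_1'F^{-1}A_1^{-j}g_1}M\quad(j\ge1). \tag{18}$$

By the definition of $F$, we have $\sum_jB_j^2=(1+g_1'F^{-1}g_1)/M^2=1$. For $i\ge1$, similarly,

$$M^2\sum_{j\ge0}B_jB_{j+i}=-g_1'F^{-1}A_1^{-i}g_1+g_1'F^{-1}A_1^{-i}FF^{-1}g_1=0 .$$

Adjoin new noise variables $\epsilon_t$, $t\le0$, independent of each other and of everything else, and put $\eta_t=\sum_{j\ge0}B_j\epsilon_{t-j}$. These variables are jointly Gaussian and uncorrelated, hence independent $N(0,\sigma^2)$. Also $\tilde\epsilon_t\simeq\eta_t$.

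If $\ell=0$, this step is omitted and we take $B_0=1$ and $B_j=0$ for $j\ge1$. If $q=0$, the lemma now follows with $\theta_n=0$.

*Step 3: the remaining block.* Define $v_1^\circ=0$ and $v_{t+1}^\circ=A_2v_t^\circ+g_2\eta_t$. Put $\Delta_t=\sum_{j<t}B_jv_{t-j}-v_t^\circ$, so that $\tilde v_t\simeq v_t^\circ+\Delta_t$. The recursion for $v$ gives

$$\Delta_{t+1}=A_2\Delta_t+\phi_t,\qquad\phi_t=B_tv_1-g_2\sum_{j\ge t}B_j\epsilon_{t-j}\quad(t\ge1).$$

With $\phi_0=\Delta_1=B_0v_1$ we have $\Delta_t=\sum_{s<t}A_2^{t-1-s}\phi_s$ and $\|\phi_s\|_p\le C_p\rho^s$.

Let $\Omega_n$ belong to $(A_2,g_2)$, and put $\Lambda=\Omega_n^{-1/2}$. Lemma 1 gives

$$\|\Lambda\Delta_t\|_p\le C_p\sum_{s<t}\rho^s(t-s)^{-1/2}=O(t^{-1/2}),\qquad t\le n .$$

Each $\Lambda v_t^\circ$, $t\le n$, is centered Gaussian with covariance at most $\sigma^2I$. Thus, uniformly in $t\le n$,

$$\Lambda\Delta_t\prec t^{-1/2},\qquad|\Lambda v_t^\circ|\le\ln n\quad\text{w.o.p.} \tag{19}$$

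Let $G_t^\circ=\sum_{s\le t}v_s^\circ v_s^{\circ\prime}$. Up to time $t_0$ the sequences $v$, $v^\circ$ and $\epsilon$ are $O_\prec(1)$. Projection does not increase norms, so $\tilde G_{t_0}$, $\tilde s_{t_0}$ and $G^\circ_{t_0}$ are $O_\prec(1)$. Also $\Lambda$ is bounded. Summing the increments $\tilde v_s\tilde v_s'$ and $\tilde v_s\tilde\epsilon_s$ after $t_0$, and using (19), we get for $t\in\{n-1,n\}$

$$\Lambda(\tilde G_t-G_t^\circ)\Lambda\prec n^{1/2},\qquad\Lambda\tilde s_t\prec n^{1/2}. \tag{20}$$

In the second bound, the martingale $\sum\Lambda v_s^\circ\eta_s$ is $O_\prec(n^{1/2})$ by Burkholder's inequality.

Apply Lemma 2 to $v^\circ$ and $\eta$. Together with Lemma 1 and (19), it shows that the eigenvalues of $n^{-1}\Lambda G_t^\circ\Lambda$ lie w.o.p. between $(\ln n)^{-5q}$ and $(\ln n)^2$, for $t\in\{n-1,n\}$. By (20), the inverses of $\Lambda G_t^\circ\Lambda$ and $\Lambda\tilde G_t\Lambda$ are both $O_\prec(n^{-1})$, and they differ by $O_\prec(n^{-3/2})$.

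Set $\theta_n=\min\{1,v_n^{\circ\prime}(G_{n-1}^\circ)^{-1}v_n^\circ\}$, with $\theta_n=1$ if the matrix is singular. From (19) and (20),

$$\theta_n\prec n^{-1},\qquad\tilde c_n-\theta_n\prec n^{-3/2},\qquad\tilde v_n'\tilde G_{n-1}^{-1}\tilde s_{n-1}\prec n^{-1/2}.$$

Inserting these bounds and (17) in (16) proves (15).

*Step 4: the determinant.* The eigenvalue bounds and (20) give, w.o.p.,

$$\ln\det\tilde G_n=q\ln n+\ln\det\Omega_n+O(\ln\ln n)=\kappa\ln n+O(\ln\ln n).$$

If there are no unit roots, summing the outer squares of the recursion for $v^\circ$ gives

$$G_n^\circ-A_2G_n^\circ A_2'=n\sigma^2g_2g_2'+O_\prec(n^{1/2}).$$

The map $X\mapsto X-A_2XA_2'$ is then invertible, so by (20) we have $\tilde G_n/n=\sigma^2\Omega_\infty+O_\prec(n^{-1/2})$. Combining these estimates with (17) proves both determinant claims. □

*Proof (of Theorem 3).* We first check polynomial moments. We have $w_t^2\le\sum_{s\le t}\epsilon_s^2$ and

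$$\sum_{t=m+1}^n|\ln a_t|=\ln\det G_n-\ln\det G_m\le k\ln\operatorname{tr}G_n-\ln\det G_m .$$

The right side has polynomial moments, because $\|A^n\|$ grows at most exponentially and the Carbery–Wright inequality applies to $\det G_m$. Since $\min_{t\le n}a_t\le S_n/U_n\le1$, formula (7) bounds $2|R_n|$ by $N$ times this sum. So $R_n$ and $\ln\det G_n$ have polynomial moments.

Next, $w_{m+1}^2\le U_n\le n\hat\sigma_n^2\le\sum_{t\le n}\epsilon_t^2$, and $e_{m+1}$ has a bounded conditional density. Hence $\ln w_{m+1}^2$, $\ln U_n$ and $\ln\hat\sigma_n^2$ also have polynomial moments. We may therefore pass between $\prec$ and $L^p$ bounds below.

Take $a=M^{-2}$ in (8), and put $Y_t=\xi_tw_t^2/\sigma^2-\ln(1+\xi_t)$. By (15),

$$Y_t=-\theta_t\Big(\frac{\eta_t^2}{\sigma^2}-1\Big)+O_\prec(t^{-3/2}).$$

The first term is a martingale difference with $L^p$ norm $O(t^{-1+\delta})$. Use Burkholder's inequality for it and Minkowski's inequality for the second term. This shows that $\sum_{t>m}Y_t$ converges in every $L^p$, and that its tail after $n$ has norm $O(n^{-1/2+\delta})$. Call the sum $2R$.

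Summing the $L^p$ bounds from (15) also gives $T_n\prec1$ and $U_n-N\sigma^2\prec n^{1/2}$. By (8),

$$2R_n-\sum_{t=m+1}^nY_t=N\ln\Big(1+\frac{T_n}{U_n}\Big)-\frac{T_n}{\sigma^2}\prec n^{-1/2}.$$

This proves (12). Since $n\hat\sigma_n^2=U_n+m\hat\sigma_m^2$,

$$\frac N2\ln\frac{U_n}N=\frac N2\ln\hat\sigma_n^2+\frac m2\Big(1-\frac{\hat\sigma_m^2}{\sigma^2}\Big)+O_\prec(n^{-1/2}).$$

Now (4) follows from (6) and (12). The determinant statement of Lemma 3 gives (13) and its refinement. □

Without explosive roots, normality is not needed for almost sure convergence.

**Theorem 4** *Let the noise satisfy (14). Assume either that the data follow (11) with no explosive root and an $\mathcal F_0$-measurable $\bar x_1$, or that they follow (1) with bounded non-random regressors for which $G_n/n$ has a nonsingular limit. In the latter case put $\kappa=k$. Let $m$, possibly random, be such that $G_m$ is nonsingular and $e_{m+1}\ne0$.*

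*Then, almost surely, $R_n$ has a finite limit, (4) holds with a finite $C_1$ and remainder $o(1)$, and*

$$\ln\det G_n=\kappa\ln n+O(\ln\ln n). \tag{21}$$

Formula (21) extends the almost sure determinant formula of [10] to unit roots of any location and multiplicity.

*Proof.* Put $p=\min(\alpha,4)/2$. We first prove (21), together with

$$\ln\operatorname{tr}G_n=O(\ln n),\qquad\sum_tc_t^p\ln t<\infty\quad\text{a.s.} \tag{22}$$

For the non-random design these are immediate, since $c_t=O(1/t)$.

In the AR case, condition on $\mathcal F_0$. Lemma 1 and Burkholder's inequality bound $\mathbb E|\Omega_n^{-1/2}\bar x_t|^{2p}$ uniformly in $t\le n$. Markov's inequality and the Borel–Cantelli lemma along $n=2^j$, followed by monotonicity and Lemma 1, give $G_n\preceq Cn(\ln n)^2\Omega_n$ for all large $n$. Lemma 2 then gives $G_n\succeq cn(\ln n)^{-4k}\Omega_n$ for all large $n$. This proves (21) and the first part of (22). It also gives, for large $t$,

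$$c_t\le Ct^{-1}(\ln t)^{4k}|\Omega_t^{-1/2}\bar x_t|^2 .$$

The moment bound and $p>1$ now give the second part of (22).

Let $Q_t=(b_t-\beta)'G_t(b_t-\beta)$. Lemma 1 of Lai and Wei [7] states that for predictable regressors and noise satisfying (14), $Q_t=O(\ln\lambda_{\max}(G_t))$ almost surely when $\lambda_{\max}(G_t)\to\infty$. Thus $Q_t=O(\ln t)$.

Put $d_t=1-a_t\le c_t$ and $\mu_t=\bar x_t'(b_{t-1}-\beta)$, so that $\mu_t^2\le c_tQ_{t-1}$. Set both to zero while $G_{t-1}$ is singular. Since $w_t^2=a_t(\epsilon_t-\mu_t)^2$,

$$d_t(w_t^2-\sigma^2)=d_t(\epsilon_t^2-\sigma^2)-2a_td_t\mu_t\epsilon_t-d_t^2\epsilon_t^2+a_td_t\mu_t^2 .$$

Chow's theorem says that a martingale converges almost surely where the conditional absolute moments of its increments, of a fixed order in $[1,2]$, are summable. By (22), it applies to the first two terms with orders $p$ and $2$, respectively. The last two terms have constant sign and summable conditional means. Hence $\sum d_t(w_t^2-\sigma^2)$ converges.

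We also have $\sum_{m<t\le n}d_t\le\ln(\det G_n/\det G_m)=O(\ln n)$. So in (8) with $a=1$ we get $T_n=O(\ln n)$. Further, $U_n=\sum_{m<t\le n}\epsilon_t^2-Q_n+Q_m$. Chow's theorem and Kronecker's lemma give $U_n=N\sigma^2+o(n^s)$ for any $s\in(1/p,1)$. Therefore

$$2R_n=-\sum_{t=m+1}^nd_t\Big(\frac{w_t^2}{\sigma^2}-1\Big)-\sum_{t=m+1}^n\big[d_t+\ln(1-d_t)\big]+o(1).$$

Both series converge, the second because $\sum d_t^2<\infty$. The expansion (4) follows from (6) as before. □

## 5 Examples

We first compare SNLS with two related codes in a Gaussian autoregression with $M>1$. By Lemma 3, $a_t\to M^{-2}$ and $U_n/n\to\sigma^2$ almost surely.

The plug-in code predicts with the normal density of mean $b_{t-1}'\bar x_t$ and variance $\hat\sigma_{t-1}^2$. The fixed-variance version of SNLS in [14], with the true $\sigma^2$, uses the same mean and the variance $(1+c_t)^2\sigma^2$. Since $e_t^2=w_t^2/a_t$, their excess lengths over SNLS, divided by $n$, converge almost surely to

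$$\tfrac12(M^2-1-\ln M^2)\qquad\text{and}\qquad\tfrac12(M^{-2}-1+\ln M^2),$$

respectively. Both limits are positive. SNLS avoids this loss because its variance estimate $S_n/N$ tends to $\sigma^2/M^2$, which makes its predictive variance tend to the correct value $M^2\sigma^2$.

Finally, we show that normality in Theorem 3 cannot be replaced by (14). Let $y_t=2y_{t-1}+\epsilon_t$, with zero initial values and independent noise uniform on $[-1,1]$, and fit order $k=2$. We may take $u_t=y_{t-1}$ and, for $t\ge2$, $v_t=\epsilon_{t-1}$.

Here $u_t=2^tZ+O(1)$ with $Z\ne0$ almost surely. So (17) and (18) hold pathwise with exponentially small errors, where $B_0=1/2$ and $B_j=-3\cdot2^{-j-1}$ for $j\ge1$. The sequence $\eta_t$ is bounded, stationary, ergodic and uncorrelated. Thus $\tilde G_t/t\to\sigma^2$ and $\tilde s_t/t\to0$, and (16) gives

$$4a_t-1=-\frac{\eta_{t-1}^2+o(1)}{\sigma^2t},\qquad w_t^2=\eta_t^2+o(1).$$

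The uniform law has excess kurtosis $-6/5$, and $\sum_jB_j^2B_{j+1}^2=9/40$. Hence

$$\frac{\mathbb E\,\eta_0^2\eta_1^2}{\sigma^4}=1-\frac65\cdot\frac9{40}=1-\frac{27}{100}.$$

By (8) with $a=1/4$, the ergodic theorem and summation by parts,

$$\frac{R_n}{\ln n}\to\frac12\Big(1-\frac{\mathbb E\,\eta_0^2\eta_1^2}{\sigma^4}\Big)=\frac{27}{200}\quad\text{a.s.}$$
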